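# The Best Lebesgue Constant of the Orthogonal Super Greedy Algorithm for $\mu$-Coherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the best constant in the Lebesgue-type inequality $\|f_m\|\le C\sigma_m(f)$ for the orthogonal super greedy algorithm OSGA($s$) on $\mu$-coherent dictionaries, for all $s\ge4$, $m\ge2$ and $\mu$. It equals $1$ exactly when $(m-1)s\mu+\frac{ms-1}{s-1}\mu^2\le1$. Beyond this range it is at most $1+2/s$, a value reached when $(m-1)s\mu+m\mu^2=1$. For larger $\mu$, no Lebesgue-type inequality holds after any number of iterations. We also find the exact coherence thresholds for $s=2,3$, and obtain the constant $1$ for $s\le3$ when $m\le1/(7\mu)$, using $2m$ iterations if $s=1$. This improves the constant, the range and, for $s\ge2$, the number of iterations in a theorem of Shao, Chang, Ye, Zhang and Xing.

**Keywords:** orthogonal super greedy algorithm; coherence; best $m$-term approximation; Lebesgue-type inequality; sharp constant

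**MSC:** 41A65; 41A44; 41A46

## 1. Introduction

Finding the best sparse approximation from a redundant system is a hard combinatorial problem, and greedy algorithms are the usual substitute, cf. [1]. This paper measures exactly how much one such algorithm can lose.

Let $\mathcal H$ be a real Hilbert space. A dictionary $\mathcal D$ is a set of unit vectors, called atoms, whose span is dense in $\mathcal H$. For $0<\mu<1$, we call $\mathcal D$ *$\mu$-coherent* if $|\langle g,g'\rangle|\le\mu$ for all distinct atoms $g,g'$. The following algorithm is due to Liu and Temlyakov [2].

**ORTHOGONAL SUPER GREEDY ALGORITHM (OSGA($s$))**

Start from $f_0:=f$ and $B_0:=\emptyset$. For $j=1,2,\dots$:

1. Choose a set $W_j$ of $s$ atoms outside $B_{j-1}$ such that
$$\min_{w\in W_j}|\langle f_{j-1},w\rangle|\ge\sup_{g\in\mathcal D\setminus W_j}|\langle f_{j-1},g\rangle|.$$
2. Put $B_j:=B_{j-1}\cup W_j$, and let $f_j$ be the component of $f$ orthogonal to $\operatorname{span}B_j$.

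As usual, the choice in step 1 is assumed to be possible. If fewer than $s$ atoms remain, all are taken and the residual vanishes. A *realization* is any admissible sequence of choices. The case $s=1$ is the orthogonal greedy algorithm (OGA).

Write $\Sigma_m$ for the set of linear combinations of at most $m$ atoms, and put $\sigma_m(f):=\inf_{h\in\Sigma_m}\|f-h\|$. A Lebesgue-type inequality is a bound
$$\|f_n\|\le C\sigma_m(f).\tag{1}$$
Let $L_n=L_n(m,s,\mu)$ be the least $C$ for which (1) holds for all $\mu$-coherent dictionaries, all $f$ and all realizations, with $L_n=\infty$ if there is none. Since $\|f_1\|\le\sigma_1(f)$ always holds, we assume $m\ge2$ throughout.

For the OGA, Gilbert, Muthukrishnan and Strauss [3] and Tropp [4] proved (1) with $n=m$ and $C$ of order $\sqrt m$. Donoho, Elad and Temlyakov [5], and then Temlyakov and Zheltov [6], obtained an absolute constant with $n/m$ growing slowly. Livshitz [7] made this ratio bounded.

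**Theorem 1** ([7])**.** *If $m\le1/(20\mu)$, then the OGA satisfies $\|f_{2m}\|\le2.7\sigma_m(f)$.*

Shao, Chang, Ye, Zhang and Xing carried this approach over to the OSGA.

**Theorem 2** ([8], Theorem 4 and Remark 1)**.** *For every $\epsilon>0$, OSGA($s$) satisfies $\|f_{Am}\|\le2.24(1+\epsilon)\sigma_m(f)$ for $m\le1/(18\mu s)$ and $3/100\le\mu\le1/18$, with a constant $A\ge2$.*

Their argument uses the condition $Ams\mu\le1/18$, and they leave open whether there is a best constant and what it is. For exactly sparse elements, a much wider range was found by Zhao, Bi, Bai, Tang and Wang.

**Theorem 3** ([9])**.** *If $s\ge2$ and $((m-1)s+1)\mu<1$, then OSGA($s$) recovers every $m$-sparse signal.*

There are also results under the restricted isometry property, which small coherence implies: see [10,11] for the OGA and [12–14] for the OSGA. They do not identify the best constant in (1) or the exact range of $\mu$.

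We determine both. Put $b:=(m-1)s$ and, for $s\ge2$, consider the conditions
$$b\mu+\frac{ms-1}{s-1}\mu^2\le1,\tag{2}$$
$$b\mu+m\mu^2\le1.\tag{3}$$
The first implies the second. When $b\mu<1$, define
$$\rho:=1-\frac{b\mu^2}{1-(b-1)\mu},\qquad\lambda:=\frac{1+(s-1)\mu}{s},\qquad\lambda_*:=\frac{1+s\mu}{s+1},$$
and, for $\lambda_*\le q<\lambda$,
$$a_q(N):=\mu+\sqrt{(1-q)(\lambda-N)},\qquad\Lambda(q):=\sup_{q<N\le\lambda}\sqrt{\frac qN}\,\frac{N-a_q(N)}{q-a_q(N)}.$$

**Theorem 4.** *Let $s\ge4$ and $m\ge2$.*

*(i) If (2) holds, then $L_m=1$. Thus, for every $\mu$-coherent dictionary and every $f\in\mathcal H$,*
$$\|f_m\|\le\sigma_m(f).$$

*(ii) If (3) holds and (2) fails, then $L_m=\Lambda(\rho)\in(1,1+2/s]$. When (3) is an equality, $L_m=1+2/s$.*

*(iii) If (3) fails, then there are a $\mu$-coherent dictionary and $f\in\Sigma_m$ such that $f_n\ne0$ for all $n$. Hence $L_n=\infty$ for all $n$.*

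The next theorem covers the remaining values of $s$.

**Theorem 5.** *Let $m\ge2$.*

*(i) Let $s=3$. If (3) holds, then $L_m\le19$. Otherwise $L_n=\infty$ for all $n$.*

*(ii) Let $s=2$. If $\delta:=1-(2m-1)\mu>0$, then $L_m\le3\delta^{-3/2}$. Otherwise $L_n=\infty$ for all $n$.*

*(iii) If $m\le1/(7\mu)$, then $\|f_m\|\le\sigma_m(f)$ for $s=2,3$, and $\|f_{2m}\|\le\sigma_m(f)$ for $s=1$.*

**Remark 1.**

1. Theorems 4(i) and 5(iii) give the constant $1$ on ranges containing those of Theorems 1 and 2, with no lower bound on $\mu$.
2. Condition (2) is weaker than the hypothesis of Theorem 3, because $\frac{ms-1}{s-1}\le b+1$. For $s\ge3$, condition (3) is necessary and sufficient for the guarantee that $f_m=0$ whenever $f\in\Sigma_m$.
3. The number of iterations is optimal: $L_n=\infty$ for $n<m$ and $s\ge2$, however small $\mu$ is (Lemma 6 with $z=0$).
4. Theorem 4(i) is false for $s=2,3$ (Remark 2).

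In Section 2, we prove lemmas that exchange an atom of a competing approximant for the atoms selected in one iteration. Section 3 combines them with extremal examples to prove Theorem 4. Section 4 proves Theorem 5, and Section 5 lists what remains open.

## 2. Preliminary Lemmas

We begin with the parameters. Put $\theta:=1/\mu-b$.

**Lemma 1.** *Let $s\ge2$ and $b\mu<1$.*

*(a) Condition (2) is equivalent to $\rho\ge\lambda$, and (3) is equivalent to $\rho\ge\lambda_*$. The cases of equality correspond.*

*(b) Condition (3) implies $\theta(b+\theta)\ge m$ and $\theta>1/s$.*

*(c) For every $q$,*
$$(q-\mu)^2-(1-q)(\lambda-q)=\frac{(s+1)(1-\mu)}{s}(q-\lambda_*).\tag{4}$$
*In particular, $\mu\le a_q(N)<q$ whenever $\lambda_*\le q<N\le\lambda$.*

**Proof.** Clearing denominators shows that $\rho\ge(1+j\mu)/(j+1)$ is equivalent to $b\mu+(1+b/j)\mu^2\le1$. Taking $j=s-1$ and $j=s$ gives (a).

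Condition (3) says that $\theta\ge m\mu=m/(b+\theta)$. If $\theta\le1/s$, then $\theta(b+\theta)\le m-1+s^{-2}<m$. This gives (b).

Identity (4) follows by expansion. Since $\lambda_*>\mu$, it implies the last assertion. $\square$

For the rest of this section, fix $f$ and a $\mu$-coherent dictionary, and write $d(A):=\operatorname{dist}(f,\operatorname{span}A)$. Let $B$, $S=\{g_1,\dots,g_k\}$ and $W$ be disjoint finite sets of atoms, and put
$$\Delta:=1+\frac1\mu-|B|,\qquad\nu:=\frac{1+\mu}{\Delta}.$$
We assume $\Delta>0$. Let $P$ be the orthogonal projection onto $\operatorname{span}B$, and write $\tilde x:=x-Px$. There is a decomposition
$$\tilde f=\sum_{i=1}^kc_i\tilde g_i+z,\qquad z\perp B\cup S,\qquad\|z\|=d(B\cup S).\tag{5}$$
Put $M:=\max_i|c_i|$.

We call $u=\sum_{w\in W}\alpha_ww$ *dominant*, of *weight* $\sum_w|\alpha_w|$, if
$$\langle\tilde f,u\rangle\ge\max_i|\langle\tilde f,g_i\rangle|.$$
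The main example arises when $B=B_j$ and $W=W_{j+1}$, so that $\tilde f=f_j$. Choose signs $\varepsilon_w$ with $\varepsilon_w\langle f_j,w\rangle\ge0$. The *signed average* $u=s^{-1}\sum_w\varepsilon_ww$ is then dominant, has weight $1$, and satisfies $\|u\|^2\le\lambda$.

Our aim is the exchange property
$$d\big(B\cup W\cup(S\setminus\{g\})\big)\le d(B\cup S)\quad\text{for some }g\in S.\tag{6}$$
Comparing the gain from adding atoms with the cost of deleting one is familiar from greedy methods with replacement, cf. [16]. Here the deletion occurs only in the proof. The estimates for projected atoms in the next lemma are known, cf. [15].

**Lemma 2.** *For distinct atoms $g,g'\notin B$,*
$$\|Pg\|^2\le\nu-\mu,\qquad\|\tilde g\|^2\ge1+\mu-\nu,\qquad|\langle\tilde g,\tilde g'\rangle|\le\nu.$$
*Consequently, every dominant $u$ satisfies $\langle\tilde f,u\rangle\ge(1+\mu-k\nu)M$.*

**Proof.** The eigenvalues of the Gram matrix of $B$ are at least $1-(|B|-1)\mu=\mu\Delta$. Hence $\|Pg\|^2\le|B|\mu^2/(\mu\Delta)=\nu-\mu$. The next two bounds follow from $\langle\tilde x,\tilde y\rangle=\langle x,y\rangle-\langle Px,Py\rangle$. Finally, if $|c_i|=M$, then (5) gives $|\langle\tilde f,g_i\rangle|\ge(1+\mu-\nu)M-(k-1)\nu M$. $\square$

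**Lemma 3.** *Property (6) holds if there is a dominant $u$ of weight $\omega$ with*
$$\|u\|\le(1+\mu)\Big(1-\frac{k+(k-1)\omega}{\Delta}\Big).\tag{7}$$

**Proof.** If $u=0$, then $\tilde f=z$ and (6) is clear. Otherwise put
$$x:=\tilde f-\sum_{i\ge2}c_i\tilde g_i=z+c_1\tilde g_1.$$
By Lemma 2 and (7),
$$\langle x,u\rangle\ge\big(1+\mu-k\nu-(k-1)\omega\nu\big)M\ge M\|u\|.$$
Since $f-x$ lies in the span of $B\cup(S\setminus\{g_1\})$, we obtain
$$d\big(B\cup W\cup(S\setminus\{g_1\})\big)^2\le\|x\|^2-\frac{\langle x,u\rangle^2}{\|u\|^2}\le\|z\|^2+c_1^2-M^2\le\|z\|^2.\qquad\square$$

The borderline case $s=4$ needs a finer argument, which also adjusts the retained coefficients.

**Lemma 4.** *Let $k\ge2$ and $\Delta\ge2k$. Let $u$ be dominant of weight $1$, with $\|u\|^2\le(1+3\mu)/4$. Then (6) holds if, for some $X\in[1,2]$,*
$$Q(X):=1-2X+\frac{X^2}4+\frac{(X-1)^2}{k-1}+\frac{4kX-3X^2}{\Delta}+\frac{X^2}{2(1+1/\mu)}\le0.$$

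**Proof.** After changing signs and reordering, we may assume that $c_i\ge c_1=:t\ge0$ for all $i$. Put
$$h:=\sum_{i=1}^kg_i,\qquad h':=h-g_1,\qquad y:=\frac{X-1}{k-1},\qquad v:=g_1+yh'-Xu.$$
Note that $0\le y\le\min\{1,2X/k\}$ and $(k-1)(1-y)=k-X\ge0$.

By Lemma 2, $\langle\tilde g_i,\tilde h/k-\tilde u\rangle\ge(1+\mu)/k-2\nu\ge0$ for each $i$. Dominance gives $\langle\tilde f,u\rangle\ge\langle\tilde f,h/k\rangle$, and therefore
$$\langle z,u\rangle\ge\sum_ic_i\langle\tilde g_i,\tilde h/k-\tilde u\rangle\ge t\langle\tilde h,\tilde h/k-\tilde u\rangle.$$
The vector $f-(z+t\tilde v)$ lies in the span of $B\cup W\cup(S\setminus\{g_1\})$, and
$$\|z+t\tilde v\|^2=\|z\|^2-2tX\langle z,u\rangle+t^2\|\tilde v\|^2\le\|z\|^2+t^2(F_1+F_2),$$
where
$$F_1:=\|v\|^2-2X\langle h,h/k-u\rangle,\qquad F_2:=-\|Pv\|^2+2X\langle Ph,Ph/k-Pu\rangle.$$
It suffices to show that $F_1+F_2\le(1+\mu)Q(X)$.

Expanding $F_1$ gives
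$$F_1=1-\frac{2X}k+2\Big(y-\frac{2X}k\Big)\langle g_1,h'\rangle+\Big(y^2-\frac{2X}k\Big)\|h'\|^2+2X(1-y)\langle h',u\rangle+X^2\|u\|^2.$$
The signs of the coefficients allow us to insert the bound on $\|u\|^2$ together with
$$\langle g_1,h'\rangle\ge-(k-1)\mu,\qquad\|h'\|^2\ge(k-1)(1+\mu)-(k-1)^2\mu,\qquad\langle h',u\rangle\le(k-1)\mu.$$
The result is
$$F_1\le(1+\mu)\Big(1-2X+\frac{X^2}4+\frac{(X-1)^2}{k-1}\Big)+\mu\Big(4kX-\frac52X^2\Big).\tag{8}$$

For $F_2$, use $-\|Pv\|^2\le-2X\langle Pv,Ph/k\rangle+X^2\|Ph/k\|^2$, followed by the first bound of Lemma 2:
$$F_2\le\Big\langle\frac{Ph}k,\;2X(1-y)Ph'+X^2\frac{Ph}k-2X(k-X)Pu\Big\rangle\le(\nu-\mu)(4kX-3X^2).\tag{9}$$
Adding (8) and (9) completes the proof. $\square$

The last lemma treats a single remaining atom. For $s\ge4$, this is the only source of a constant larger than $1$.

**Lemma 5.** *Assume $s\ge2$ and (3). Let $|B|\le b$ and $k=1$, and let $u$ be dominant of weight $1$ with $\|u\|^2\le\lambda$.*

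*(a) If $\rho\ge\lambda$, then $d(B\cup W)\le d(B\cup S)$.*

*(b) If $q\in[\lambda_*,\lambda)$ and $q\le\rho$, then $d(B\cup W)\le\Lambda(q)\,d(B\cup S)$.*

*Moreover, $\Lambda(q)>1$ on $[\lambda_*,\lambda)$, and $\Lambda(\lambda_*)=1+2/s$.*

**Proof.** For $0<p<N$ and $\alpha<p$, put $R(p,N,\alpha):=\sqrt{p/N}\,(N-\alpha)/(p-\alpha)$. Then
$$R(p,N,\alpha)^2=1+\frac{(N-p)(Np-\alpha^2)}{N(p-\alpha)^2}.\tag{10}$$
With Lemma 1(c), this shows that $\Lambda(q)>1$.

For $q=\lambda_*$ and $a=a_q(N)$, identity (4) gives $(1-q)(N-q)=(q-\mu)^2-(a-\mu)^2$. Hence
$$\frac{N-a}{q-a}=1+\frac{q+a-2\mu}{1-q}<1+\frac{2(q-\mu)}{1-q}=1+\frac2s.$$
As $N\downarrow q$, we have $a\to q$. Thus $\Lambda(\lambda_*)=1+2/s$.

Now write (5) as $\tilde f=c\tilde g+z$. We may assume $c>0$. Put
$$p:=\|\tilde g\|^2,\qquad N:=\|\tilde u\|^2,\qquad\alpha:=\langle\tilde g,\tilde u\rangle.$$
Then $N\le\lambda$, and $p\ge\rho$ by Lemma 2. Dominance gives $\langle\tilde f,\tilde u\rangle\ge cp>0$. So $N>0$ and
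$$d(B\cup W)^2\le\|\tilde f\|^2-\frac{c^2p^2}N=\|z\|^2+\frac{c^2p(N-p)}N.\tag{11}$$
This settles the case $N\le p$, and in particular proves (a).

Suppose that $N>p\ge q$. Since $\|Pg\|^2=1-p$ and $\|Pu\|^2\le\lambda-N$,
$$\alpha=\langle g,u\rangle-\langle Pg,Pu\rangle\le a_q(N)<q\le p.$$
Dominance and $z\perp\tilde g$ also give
$$c(p-\alpha)\le\Big\langle z,\tilde u-\frac\alpha p\tilde g\Big\rangle\le\|z\|\sqrt{N-\alpha^2/p}.$$
Substituting this in (11) and using (10), we get $d(B\cup W)\le R(p,N,\alpha)\|z\|$. The function $R$ increases in $\alpha$, and it decreases in $p$ when $\alpha>0$. Therefore
$$R(p,N,\alpha)\le R(p,N,a_q(N))\le R(q,N,a_q(N))\le\Lambda(q).\qquad\square$$

## 3. Proof of Theorem 4

We first prove the upper bounds, and then construct dictionaries that match them. For a given realization, define
$$E_j(k):=\inf\{d(B_j\cup S):S\subset\mathcal D,\ |S|\le k\}.$$
Thus $E_0(m)=\sigma_m(f)$ and $E_m(0)=\|f_m\|$. In all upper bounds we may assume that the dictionary has not been exhausted, since otherwise the residual is zero.

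**Theorem 6.** *Let $s\ge4$ and assume (3). Then $L_m\le1+2/s$. Moreover, $L_m\le1$ if (2) holds, and $L_m\le\Lambda(\rho)$ otherwise.*

**Proof.** We claim that
$$E_{j+1}(k-1)\le E_j(k)\qquad\text{for }k=m-j\ge2.\tag{12}$$
Take $S$ with $|S|\le k$. If $|S\setminus B_{j+1}|\le k-1$, then $E_{j+1}(k-1)\le d(B_j\cup S)$ at once. Otherwise $S$ has $k$ elements and is disjoint from $B_{j+1}$. It then suffices to prove (6) for $B=B_j$ and $W=W_{j+1}$. Let $u$ be the signed average, and note that
$$\Delta=(k-1)s+1+\theta.$$

*The case $s\ge5$.* We have $(2k-1)/\Delta\le3/(s+1)$ and $\mu<1/s$. The ratio $\lambda/(1+\mu)^2$ increases in $\mu$ on $[0,1/s]$. Hence
$$\frac{\|u\|^2}{(1+\mu)^2}\le\frac{2s-1}{(s+1)^2}\le\Big(\frac{s-2}{s+1}\Big)^2\le\Big(1-\frac{2k-1}\Delta\Big)^2,$$
and Lemma 3 applies.

*The case $s=4$.* Here $\Delta=4k-3+\theta\ge2k$ and $\theta>1/4$. We verify the hypothesis of Lemma 4, using $1+1/\mu\ge\Delta$.

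- If $k\ge4$, then $Q(2)\le-2+\frac1{k-1}+\frac{8k-10}\Delta$. This is nonpositive when $\Delta\ge4k-3+\frac1{2k-3}$, which holds.
- If $k=3$, then $Q(9/5)\le-1.47+13.5/\Delta<0$, since $\Delta>9.25$.
- If $k=2$, then $Q(8/5)=-1.2+5.12/\Delta+1.28/(1+1/\mu)$. For $m\ge3$ this is negative, since $\Delta>5$ and $1+1/\mu>9$. For $m=2$, Lemma 1(b) gives $\theta(4+\theta)\ge2$, so $\theta>1/3$. Then $\Delta=1+1/\mu>16/3$, and again $Q(8/5)<0$.

This proves (12), and hence $E_{m-1}(1)\le\sigma_m(f)$.

Finally, take $S$ with $|S|\le1$. If $S\subset B_m$, then $\|f_m\|\le d(B_{m-1}\cup S)$. Otherwise apply Lemma 5 to $B_{m-1}$, $S$ and $W_m$. Part (b) with $q=\lambda_*$ gives the factor $1+2/s$. By Lemma 1(a), part (a) gives the factor $1$ if (2) holds, and part (b) with $q=\rho$ gives $\Lambda(\rho)$ if it fails. Taking the infimum over $S$ completes the proof. $\square$

We turn to the examples. They start from an equiangular system with negative inner products, the standard extremal configuration for coherence bounds, cf. [6,15]. They also use rapidly decaying coefficients, which Xu [12] observed numerically to force $m$ iterations. In every example, $\mathcal H$ is the closed span of the atoms.

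Let $s\ge2$ and $b\mu<1$. Take a set $V=B\cup\{g\}$ of $b+1$ unit vectors with pairwise inner products $-\mu$. It exists because the least eigenvalue of the prescribed Gram matrix is $1-b\mu>0$.

For $B'\subset B$, put $\Delta':=1+1/\mu-|B'|$ and $\nu':=(1+\mu)/\Delta'$. Each element of $V\setminus B'$ has projection $-\frac1{\Delta'}\sum_{v\in B'}v$ onto $\operatorname{span}B'$. Hence the components $\hat v$ orthogonal to $B'$ satisfy
$$\|\hat v\|^2=1+\mu-\nu',\qquad\langle\hat v,\hat v'\rangle=-\nu'\qquad(v\ne v'\text{ in }V\setminus B').\tag{13}$$
As before, $P$ and the tilde refer to $B$. In particular, $\|\tilde g\|^2=\rho$.

**Lemma 6.** *Let $\mathcal D\supset V$ be a dictionary. Suppose that every $w\in\mathcal D\setminus V$ satisfies $Pw=\beta_wPg$, where $|\beta_w|\le\beta$ for a fixed $\beta<1$. Then, for every $z\perp V$, there is $f\in z+\Sigma_m$ such that every realization has $B_{m-1}=B$ and $f_{m-1}=\tilde g+z$.*

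**Proof.** Fix distinct $v_1,\dots,v_{m-1}\in B$, and put $v_m:=g$. Call the other $(m-1)(s-1)$ elements of $B$ spare. Let $f:=\sum_{i=1}^mM_iv_i+z$, where $M_m=1$ and the positive numbers $M_{m-1},\dots,M_1$ will be chosen in this order.

Let $j\le m-1$, and suppose that $B':=B_{j-1}$ consists of $v_1,\dots,v_{j-1}$ and $(j-1)(s-1)$ spare atoms. Then $f_{j-1}=\sum_{i\ge j}M_i\hat v_i+z$. With $T:=\sum_{i\ge j}M_i$, (13) gives
$$\langle f_{j-1},v_i\rangle=(1+\mu)M_i-\nu'T\quad(i\ge j),$$
and $\langle f_{j-1},v\rangle=-\nu'T$ for every unused spare atom $v$.

For $w\notin V$, we have $\langle\hat v_j,w\rangle=\beta_w\langle\hat v_j,g\rangle=-\beta_w\nu'$, because $\hat v_j\in\operatorname{span}B$. Thus
$$|\langle f_{j-1},w\rangle|\le\beta\nu'M_j+\sum_{i>j}M_i+\|z\|.$$
Since $\Delta'>2$, we have $1+\mu>2\nu'$. So, if $M_j$ is large enough in terms of $M_{j+1},\dots,M_m$ and $\|z\|$, the largest absolute inner product belongs to $v_j$. The unused spare atoms come next, strictly ahead of all other atoms.

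Iteration $j$ therefore selects $v_j$ and $s-1$ spare atoms. The lemma follows by induction. $\square$

**Lemma 7.** *Let $\mathcal D_0$ be $\mu$-coherent, and let $\xi$ be a unit vector with $|\langle\xi,v\rangle|\le\sqrt\mu$ for all $v\in\mathcal D_0$. Adjoin the atoms*
$$y_i:=\sqrt\mu\,\xi+\sqrt{1-\mu}\,e_i',\qquad i=1,2,\dots,$$
*where the $e_i'$ are orthonormal and orthogonal to $\mathcal D_0$ and $\xi$. The enlarged dictionary is $\mu$-coherent.*

*If $B_j\subset\mathcal D_0$ and $f_j$ is a nonzero multiple of $\xi$, then the algorithm can be continued so that no residual vanishes.*

**Proof.** The coherence bound is immediate. Since $\xi\perp B_j$, all the $y_i$ are orthogonal to $B_j$. After $l$ of them have been selected, the residual is therefore a nonzero multiple of
$$\xi_l=\xi-\frac{\sqrt\mu}{1+(l-1)\mu}\sum_{\text{selected}}y_i.$$
Put $t_l:=(1-\mu)/(1+(l-1)\mu)>0$. Then $\langle\xi_l,y_i\rangle=\sqrt\mu\,t_l$ for every unused $y_i$, while $\langle\xi_l,v\rangle=t_l\langle\xi,v\rangle$ for $v\in\mathcal D_0$. So $\xi_l\ne0$, and any $s$ unused $y_i$ form an admissible next choice. $\square$

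**Theorem 7.** *Let $s\ge3$.*

*(a) If (3) holds and (2) fails, then $L_m\ge\Lambda(\rho)$.*

*(b) If (3) fails, then there are a $\mu$-coherent dictionary and $f\in\Sigma_m$ with $f_n\ne0$ for all $n$.*

**Proof.** Both parts use one construction. Suppose that $b\mu<1$ and that a number $\alpha$ satisfies
$$0\le\beta:=\frac{\alpha-\mu}{1-\rho}<1,\qquad\kappa^2:=\lambda-\frac{(\alpha-\mu)^2}{1-\rho}-\frac{\alpha^2}\rho>0.\tag{14}$$
Take a unit vector $e\perp V$. Take also unit vectors $e_1,\dots,e_s$, orthogonal to $V$ and $e$, with pairwise inner products $-1/(s-1)$. Their sum is zero. Define
$$u:=-\beta Pg+\frac\alpha\rho\tilde g+\kappa e,\qquad w_i:=u+\sqrt{1-\lambda}\,e_i,\qquad W:=\{w_1,\dots,w_s\}.$$
Then $\|u\|^2=\lambda$, $\|w_i\|=1$, and
$$\langle w_i,w_j\rangle=\mu\quad(i\ne j),\qquad\langle w_i,g\rangle=\mu,\qquad\langle w_i,v\rangle=\beta\mu\quad(v\in B).$$
Thus $V\cup W$ is $\mu$-coherent, and $Pw_i=-\beta Pg$.

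Put $N:=\|\tilde u\|^2=\alpha^2/\rho+\kappa^2$. For $r\in\operatorname{span}\{\tilde g,e\}$, the component of $r$ orthogonal to $B\cup W$ is
$$r-N^{-1}\langle r,\tilde u\rangle\tilde u.\tag{15}$$

(a) Here $\lambda_*\le\rho<\lambda$. Given $N\in(\rho,\lambda]$, choose $\alpha:=a_\rho(N)\in[\mu,\rho)$. Then
$$\beta<\frac{\lambda-\mu}{1-\lambda}=\frac1{s-1},\qquad\kappa^2=N-\frac{\alpha^2}\rho>0.$$
So (14) holds, and $\|\tilde u\|^2$ is the given $N$.

Apply Lemma 6 to $V\cup W$ with $z:=(\rho-\alpha)e/\kappa$. The resulting $f$ satisfies $\sigma_m(f)\le\|z\|$ and
$$\langle f_{m-1},w_i\rangle=\rho=\langle f_{m-1},g\rangle.$$
Hence $W_m=W$ is admissible. By (15) and (10),
$$\|f_m\|^2=\|z\|^2+\rho-\rho^2/N=R(\rho,N,\alpha)^2\|z\|^2.$$
Taking the supremum over $N$ proves (a).

(b) Let $\mu_*$ be the positive root of $b\mu+m\mu^2=1$. An example for one value of $\mu$ serves for all larger values. We may therefore take $\mu>\mu_*$ as close to $\mu_*$ as we wish.

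At $\mu=\mu_*$ and $\alpha=\rho$, we have $b\mu<1$, $\rho=\lambda_*>\mu$ and $\beta=1/s$, and (4) gives $\kappa=0$. For slightly larger $\mu$ we have $\rho<\lambda_*$, so (4) shows that $\kappa^2$ is positive and small at $\alpha=\rho$. Increasing $\alpha$ slightly, we obtain (14) together with
$$0<\kappa^2<\mu<\rho<\alpha.$$

Let $x$ be the component of $g$ orthogonal to $B\cup W$. By (15) and $N>\rho$,
$$\|x\|^2=\rho-\alpha^2/N=\rho\kappa^2/N\in(0,\mu).$$
The unit vector $\xi:=x/\|x\|$ is orthogonal to $B\cup W$, and $\langle\xi,g\rangle=\|x\|<\sqrt\mu$. Enlarge $\mathcal D_0:=V\cup W$ as in Lemma 7.

Since $Py_i=0$, Lemma 6 applies to the enlarged dictionary. With $z=0$, it gives $f\in\Sigma_m$ with $f_{m-1}=\tilde g$. Now
$$\langle\tilde g,w_i\rangle=\alpha,\qquad\langle\tilde g,g\rangle=\rho<\alpha,\qquad\langle\tilde g,y_i\rangle=\sqrt\mu\,\|x\|<\alpha.$$
Hence $W_m=W$ and $f_m=x$. Lemma 7 completes the proof. $\square$

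**Proof of Theorem 4.** If $\mathcal D$ is an orthonormal basis and $f$ is a sum of $K>ms$ distinct atoms, then $\|f_m\|^2/\sigma_m(f)^2=(K-ms)/(K-m)$. Letting $K\to\infty$ shows that $L_m\ge1$, so (i) follows from Theorem 6.

Part (ii) follows from Theorems 6 and 7(a), together with Lemma 1(a) and the last assertion of Lemma 5. Part (iii) is Theorem 7(b). $\square$

## 4. Proof of Theorem 5

**The negative assertions in (i) and (ii).** For $s=3$, use Theorem 7(b). For $s=2$, we may assume that $\mu=1/(2m-1)$. Let $f$ be the average of $m$ unit vectors $g_i$ with pairwise inner products $-\mu$. Then $\|f\|^2=\langle f,g_i\rangle=\mu$, and Lemma 7 applies with $\xi=f/\|f\|$ and $j=0$.

**The upper bounds in (i) and (ii).** We use Livshitz's idea [7] of charging unsuccessful selections to the error of the competing approximant.

Fix $S$ with $|S|\le m$. Put $\sigma:=d(S)$, $k_j:=|S\setminus B_j|$ and $k:=k_m$. If $k=0$, then $\|f_m\|\le\sigma$, so assume $k\ge1$.

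Call an iteration *idle* if it selects no atom of $S$. At least $k$ of the first $m$ iterations are idle. For $0\le i<k$, let $j+1$ be the $(i+1)$-th idle iteration. Then $k_j\le m-j+i$, so
$$\Delta_j:=1+1/\mu-sj\ge1+1/\mu-s(m-k_j+i).\tag{16}$$
Also $\Delta_j>0$, since $j\le m-1$ and $b\mu<1$. Put $\gamma_i:=(1-2k_j/\Delta_j)_+$.

Use (5) for the sets $B_j$ and $S\setminus B_j$, and let $u$ be the signed average of $W_{j+1}$. Lemma 2 gives $\langle z,u\rangle\ge(1+\mu)(1-2k_j/\Delta_j)M$. For $s\le3$ we have $\|u\|^2\le(1+\mu)^2/s$, and therefore
$$d(B_j\cup S)^2-d(B_{j+1}\cup S)^2\ge s\gamma_i^2M^2.$$
On the other hand, remove from (5) the terms whose atoms belong to $B_m$. Exactly $k$ terms remain besides $z$, and $(k-1)\mu<1/2$. Thus
$$\|f_m\|^2\le\|z\|^2+k(1+(k-1)\mu)M^2\le\sigma^2+\tfrac32kM^2.$$
Combining these two estimates and summing over $i$ gives
$$\big(\|f_m\|^2-\sigma^2\big)\sum_{i=0}^{k-1}\gamma_i^2\le\frac{3k}{2s}\sigma^2.\tag{17}$$

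Let $s=2$. By (16), $\Delta_j-2k_j\ge\delta/\mu-2i$. Moreover, $\Delta_j\le4/(3\mu)$ and $2\mu\le4/(3k)$. Hence
$$\sum_i\gamma_i^2\ge\frac9{16}\int_0^k\Big(\delta-\frac{4t}{3k}\Big)_+^2dt=\frac{9k\delta^3}{64}.$$
Now (17) yields $\|f_m\|^2\le(1+\frac{16}3\delta^{-3})\sigma^2\le9\delta^{-3}\sigma^2$.

Let $s=3$. If $k_j=1$ at the first idle iteration, Lemma 5 gives $\|f_m\|\le\frac53\sigma$. Suppose instead that $k_j\ge2$ there. Since $\theta>1/3$, (16) gives $\Delta_j\ge3k_j-\frac53-3i$, and so
$$\gamma_i\ge\frac13\Big(1-\frac{5/3+3i}{k_j}\Big)_+\ge\frac{(k-5/3-3i)_+}{3k}.$$
Thus $\gamma_0\ge1/18$ for $k\le2$, and $\gamma_0\ge4/27$ for $k=3$. For $k\ge4$, comparison with an integral gives
$$\sum_i\gamma_i^2\ge\frac{(k-5/3)^3}{81k^2}\ge\Big(\frac7{12}\Big)^3\frac k{81}.$$
In every case $\sum_i\gamma_i^2\ge k/648$, and (17) yields $\|f_m\|^2\le325\sigma^2\le19^2\sigma^2$.

Taking the infimum over $S$ proves (i) and (ii).

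**Part (iii).** Let $k=m-j\ge1$. For $s=2,3$, we prove $E_{j+1}(k-1)\le E_j(k)$. As in Theorem 6, it suffices to establish (6) for a $k$-element set $S$ disjoint from $B_{j+1}$. Here $\Delta\ge7k+1$. The signed average $u$ of two atoms of $W_{j+1}$ is dominant, and
$$\|u\|\le\sqrt{(1+\mu)/2}\le\tfrac57(1+\mu).$$
So Lemma 3 applies.

For $s=1$, we prove $E_{2j+2}(k-1)\le E_{2j}(k)$ in the same way. Let $B=B_{2j}$, let $W=\{w_1,w_2\}$ consist of the next two selected atoms, and let $S$ be a $k$-element set disjoint from $B\cup W$. Again $\Delta\ge7k+1$. Choose signs so that $d_i:=\langle f_{2j},w_i\rangle\ge0$.

Since $f_{2j+1}=f_{2j}-d_1\tilde w_1/\|\tilde w_1\|^2$, Lemma 2 gives
$$|\langle f_{2j+1}-f_{2j},g\rangle|\le\frac{d_1}{\Delta-1}\qquad(g\in\mathcal D\setminus B_{2j+1}).$$
For $g\in S$, the two greedy choices therefore imply
$$|\langle f_{2j},g\rangle|\le\min\Big\{d_1,\ d_2+\frac{2d_1}{\Delta-1}\Big\}.$$
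Hence $u:=\frac12\big(\frac{\Delta+1}{\Delta-1}w_1+w_2\big)$ is dominant, with
$$\omega=\frac\Delta{\Delta-1},\qquad\|u\|^2\le(1+\mu)\frac{\Delta^2+1}{2(\Delta-1)^2}.$$
The right side of (7) is at least $(1+\mu)(\Delta-2k)/(\Delta-1)$, and
$$\Delta-2k\ge\frac{5\Delta+2}7\ge\sqrt{\frac{\Delta^2+1}2}.$$
So Lemma 3 applies again. Chaining the inequalities over $j=0,\dots,m-1$ proves (iii). $\square$

**Remark 2.** Let $s\in\{2,3\}$, and take $\mu$ slightly larger than $1/(3m-2)$. Then (2) holds and $(2m-1)\mu<1$. Consider $m$ atoms with pairwise inner products $-\mu$, together with $ms$ further atoms, all remaining inner products being $+\mu$. The Gram matrix is positive definite, because $(1-(m-1)\mu)(1+(ms-1)\mu)>m^2s\mu^2$.

Let $f$ have inner product $1$ with every atom. As long as only the further atoms are selected, all unused atoms remain tied. So one realization gives
$$\|f\|^2-\|f_m\|^2=\frac{ms}{1+(ms-1)\mu}<\frac m{1-(m-1)\mu}\le\|f\|^2-\sigma_m(f)^2.$$
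Hence $L_m>1$, and the restriction $s\ge4$ in Theorem 4(i) is necessary.

## 5. Concluding Remarks

For $s\ge4$, Theorem 4 gives the exact worst-case error of $m$ iterations of the OSGA relative to the best $m$-term error. It answers the question in [8] about the best constant, and it shows that the loss of optimality is abrupt. For example, if $s=4$ and $\mu=1/100$, the best constant is $1$ for every $m\le25$, while for $m\ge26$ no Lebesgue-type inequality holds after any number of iterations.

For $s=2,3$, the range in which a Lebesgue-type inequality holds is also exact, but we do not claim that the constants in Theorem 5(i) and (ii) are optimal. The largest range on which the constant equals $1$ remains open for $s\le3$.
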